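# Minimum Entropy Polymatroid Intersection (and Fairness Beyond Concave Games)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding a common base of minimum entropy of $k$ polymatroids. For $k=1$ this is the minimum entropy submodular set cover problem of Bonchiş and Istrate. For $k\ge2$ it also contains minimum entropy coupling with arbitrary forbidden tuples, and minimum entropy set cover under exact group parity.

We determine its additive approximability up to lower order terms. A randomized polynomial time algorithm has error at most $\ln k+6\ln\ln(3k)+O(1)$, whatever the size and rank of the polymatroids. For two polymatroids it finds an integral common base within an absolute constant of the optimum. Error $\ln k-2\ln\ln k-O(1)$ is NP-hard to achieve. The algorithm is a local search on a smoothed linear program, and its analysis rests on second-order optimality conditions.

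The same bounds hold for computing the worst-case fairness of a cooperative game whose cost function is a minimum of $k$ submodular functions. The upper bound allows an arbitrary baseline.

## 1 Introduction

Two theorems of Edmonds [Edm70] underlie much of submodular optimization. The greedy algorithm minimizes a linear function over the bases of one polymatroid, and the common bases of two integer polymatroids form an integral polytope. Minimizing a *concave* function is NP-hard in both settings. For one polymatroid the greedy algorithm still has useful guarantees, such as Wolsey's bound for submodular set cover [Wol82]. For an intersection it loses even feasibility, since a greedy partial solution need not extend to a common base.

Shannon entropy is a concave objective that has been studied in two largely separate lines of work. The first concerns covering. Halperin and Karp [HK05] introduced minimum entropy set cover, and Cardinal, Fiorini and Joret [CFJ08] proved that its optimal additive error is one nat. Bonchiş and Istrate [BI14] extended the problem to an arbitrary polymatroid. They bounded the greedy error in terms of an instance-dependent covering coefficient, and their bound grows with the rank unless that coefficient equals one.

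The second line concerns couplings, where one seeks a joint distribution of least entropy with given marginals. Constant additive errors are known [CGV19, Li21, CKQ+23], and more recently approximation schemes [Com25, Wan26]. These results assume that every tuple of outcomes is allowed.

Both problems ask for a common base of minimum entropy of some polymatroids. In this paper we show that for $k$ arbitrary polymatroids the best additive error achievable in randomized polynomial time is, unless $\mathrm{NP}\subseteq\mathrm{BPP}$,
$$\ln k\pm O(\ln\ln k).$$
In particular the error is constant for every fixed $k$. To our knowledge no bound independent of the instance was known even for $k=2$.

The method is as follows. Each element receives one copy for every guess $u$ of its value in the solution, and each copy receives an *intensity* $y$. Copies suffer random delays, which are long when the intensity is small. Every polymatroid chooses its own base after seeing the delays, and only the expected bases have to agree. Intensity is bought at a price of about $uy$, and we look for a local minimum of the total cost. First-order optimality shows that the relaxation costs little more than the true optimum. We also make the price slightly concave. The main step is to prove that this concavity outweighs the convexity of the relaxation whenever much of the mass has intensity well below $1/k$. Second-order optimality therefore excludes this situation, and a single linear program finishes the job.

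Several ingredients come from earlier work. Local search on an auxiliary submodular potential was used by Filmus and Ward [FW14]. Our first-order estimate uses Wolsey's inequality along a random arrival process, as in the analysis of continuous greedy [CCPV11]. Random perturbation is a standard way to reach second-order stationary points [GHJY15]. The main new ingredient is the curvature bound of Claim 3. Two neighbouring problems are covering several submodular functions by one set [BCK25], where no common base is required, and maximizing a submodular function over common bases of two matroids [CRS+26].

The motivation in [BI14, BI12] was a worst-case measure of fairness for the core of a concave cooperative game. Our algorithm accepts an extra linear cost. It therefore approximates this measure for every positive baseline, and for a class of games that need not be concave.

The paper is organized as follows. Section 2 defines the problem. Section 3 gives examples, states the hardness theorem and describes the algorithm. Section 4 develops a dual formulation of the relaxation. Section 5 proves the main result. Sections 6 and 7 contain applications, and the Appendix proves hardness.

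## 2 Preliminaries

All constants in $O(\cdot)$ are absolute. We write $\operatorname{avg}_i$ for $\frac1k\sum_{i=1}^k$, $x(S)$ for $\sum_{v\in S}x_v$, and $f(v\mid S)$ for $f(S+v)-f(S)$.

A *polymatroid* on $U$ is a monotone submodular function $f$ with $f(\emptyset)=0$. Its *base polytope* is
$$\mathcal B(f)=\{x\ge0:\ x(S)\le f(S)\text{ for all }S\subseteq U,\ x(U)=f(U)\}.$$
We use the following standard facts [Edm70, Fuj05, GLS88].

- The vertices of $\mathcal B(f)$ are the *greedy vectors*, which give each element its marginal value in some ordering of $U$. Ordering by increasing weight minimizes a linear function.
- Every nonempty face of $\mathcal B(f)$ is the base polytope of a polymatroid.
- Linear programs with base polytope constraints and explicit linear constraints can be solved in polynomial time, given value oracles.

The entropy of a distribution is $H(x)=\sum_v x_v\ln(1/x_v)$. For every positive vector $q$, Jensen's inequality gives
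$$H(x)\le\sum_v x_v\ln\frac1{q_v}+\ln\sum_{v:\,x_v>0}q_v. \tag{1}$$

**Definition 1. [MIN-ENTROPY POLYMATROID INTERSECTION] ($k$-MEPI):**

1. [GIVEN:] Value oracles for integer polymatroids $f_1,\dots,f_k$ on a set $U$ of size $m$, all with $f_i(U)=N>0$, and a vector $d\in\mathbb Q^U$.
2. [SOLUTIONS:] The distributions in $Q=\bigcap_i\mathcal B(f_i/N)$. We assume $Q\neq\emptyset$, which can be tested in polynomial time.
3. [OBJECTIVE:] Minimize $H(x)+\langle d,x\rangle$. The minimum is denoted OPT.

The objective is concave, so OPT is attained at a vertex. For $k\le2$ the vertices of $NQ$ are integral [Edm70], so the integer and fractional problems coincide. For $k\ge3$ it is NP-complete to decide whether an integral common base exists, which is why solutions are allowed to be fractional.

## 3 Minimum entropy under several submodular constraints

The case $k=1$, $d=0$ is the problem of [BI14]. Here are three examples with several polymatroids.

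**Example 1 (coupling with forbidden tuples).** We are given $k$ marginal distributions and a list $U$ of allowed $k$-tuples of outcomes. Let $f_i(S)$ be the probability, under the $i$th marginal, of the outcomes that occur as $i$th coordinates in $S$. Then $Q$ is the set of couplings supported on $U$. We call such an $f_i$ a *partition polymatroid*: it partitions $U$ into blocks and prescribes the mass of each block.

**Example 2 (set cover with group parity).** There are $k$ groups of $N$ items each, and sets $P_v$, $v\in U$, covering all items. Each item is assigned, possibly at random, to a set containing it. The distribution of the assigned set must be the same in every group, so that it reveals nothing about group membership. Let $f_i(S)$ count the items of group $i$ in $\bigcup_{v\in S}P_v$. By Hall's theorem, $Q$ is the set of achievable distributions.

**Example 3 (spanning trees in several networks).** Let $G_1,\dots,G_k$ be connected graphs on the vertex set $U$. Let $f_i(S)$ be the rank of the edges meeting $S$ in the cycle matroid of $G_i$. By Rado's theorem, an integral common base corresponds to a spanning tree in each graph, with each edge charged to an endpoint, such that every vertex pays equally in all $k$ trees. The case $k=1$ is the spanning tree problem of [BI14].

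The first example shows where $\ln k$ comes from.

**Observation 1.** For partition polymatroids and $d=0$, let $q_v$ be the smallest mass of a block containing $v$. Let $\hat x$ be a vertex of $Q$ minimizing $\sum_v x_v\ln(1/q_v)$. This minimum is at most OPT, since $x\le q$ on $Q$. The columns in the support of $\hat x$ are linearly independent, so they can be matched to distinct blocks containing them. The last sum in (1) is thus at most $k$, and $H(\hat x)\le\mathrm{OPT}+\ln k$.

This counting argument fails for general polymatroids, which have exponentially many overlapping constraints.

### 3.1 Computational intractability

**Theorem 1.** *There is a constant $K$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate $k$-MEPI within additive error $\ln k-2\ln\ln k-K$. This holds even for $d=0$ and explicitly given partition polymatroids.*

The proof is in the Appendix.

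### 3.2 The local search algorithm

From here to the end of Section 5 we divide by $N$, so that $f_i(U)=1$.

Put $\varepsilon=(2mk)^{-4}$, and let $J$ be the least integer with $4^{-J}\le\varepsilon^2/k$. Replace each $v\in U$ by *copies* $a=(v,j)$, $0\le j\le J$. Let $\Omega$ be the set of copies and $n=m(J+1)$ their number. Then
$$n\sqrt\varepsilon\,\ln^2(1/\varepsilon)=O(1). \tag{2}$$
The copy $a=(v,j)$ has *size* $u_a=4^{-j}$ and *cost* $c_a=d_v+\ln(1/u_a)$. We evaluate $f_i$ on a set of copies by evaluating it on the underlying elements. The resulting base polytope $\mathcal B_i\subseteq\mathbb R^\Omega$ consists of the nonnegative vectors whose sums over copies form a point of $\mathcal B(f_i)$.

Define
$$\varphi(t)=t/k+\ln(1+t)\quad(t\ge0),\qquad \varphi(t)=0\quad(t<0).$$
Given intensities $y\in(0,\infty)^\Omega$, let the *delays* $\xi_a$ be independent, with $\Pr[\xi_a>t]=e^{-y_a\varphi(t)}$. Our relaxation is
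$$V(y)=\inf\Big\{\langle c,z\rangle+\operatorname{avg}_i\mathbb E\langle\xi,X^i\rangle:\ \ X^i=X^i(\xi)\in\mathcal B_i,\ \ \mathbb EX^i=z\text{ for all }i\Big\}, \tag{3}$$
where the infimum is over $z$ and the measurable functions $X^i$. The potential to be minimized is
$$W(y)=V(y)+\sum_a\big(u_ah(y_a)-\varepsilon\ln y_a\big),\qquad h(y)=y+\frac{y}{1+\sqrt{ky}}.$$

We use the following notation throughout.

- $q_a=u_ay_a$ and $\zeta_a=\ln y_a$. We also regard $W$ as a function of $\zeta$, and write $D_a=\partial/\partial\zeta_a$.
- $\mathcal Y$ is the box $\varepsilon/16\le y_a\le32k^2/\varepsilon^2$ $(a\in\Omega)$.
- $C_r(y)=\{a:\ q_a\ge12\varepsilon,\ 2^{-r-1}<ky_a\le2^{-r}\}$ for integers $r\ge1$. This set is empty for $r>\bar r:=\lceil\log_2(1/\varepsilon)\rceil$.
- $L\ge1$ is the polynomial bound of Proposition 2 below, and
$$\tau=\frac{\varepsilon}{2L},\qquad\rho=\frac{\varepsilon^2}{16L^2n},\qquad\nu=\frac{\rho^2\varepsilon}{32}.$$

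> **LOCAL SEARCH MEPI**
>
> **INPUT:** An instance of $k$-MEPI.
>
> Start at $y=(1,\dots,1)$. Repeat the following *trial* until a sufficiently large polynomial number of consecutive trials have failed.
>
> 1. Choose $r\in\{1,\dots,\bar r\}$ uniformly, and $s\in[0,\rho]$ with density $2s/\rho^2$.
> 2. Choose $Z_a\in[-1,1]$ uniformly and independently for $a\in C_r(y)$. Put $Z_a=0$ for the other copies.
> 3. Form the candidates $\zeta+\rho Z$, $\ \zeta\pm\tau e_a$ and $\zeta+sZ\pm\tau e_a$ $(a\in\Omega)$. Discard those outside $\mathcal Y$.
> 4. Estimate $W$ within $\nu/2$ at $\zeta$ and at all candidates. Move to a candidate whose estimate is lower by at least $2\nu$. If there is none, the trial fails.
>
> Put $\bar q_v=\sum_jq_{(v,j)}$.
>
> **OUTPUT:** A vertex $\hat x$ of $Q$ minimizing $\sum_vx_v(d_v-\ln\bar q_v)$.

*Figure 1: The algorithm for $k$-MEPI. Real numbers are rounded to polynomially many bits.*

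## 4 Dual Formulation and Interaction Coefficients

For the analysis only, replace each $\mathcal B(f_i)$ by its smallest face containing $Q$, and $f_i$ by the corresponding polymatroid. This changes neither $Q$ nor the program (3), for any distribution of delays. Indeed, a random point of a polytope whose mean lies on a face lies on that face almost surely. Now take a relative interior point of $Q$ and split each coordinate equally among its copies. The resulting vector $z^\circ$ lies in the relative interior of every $\mathcal B_i$.

Fix $i$ and $w\in\mathbb R^\Omega$. Let copy $a$ *arrive* at time $w_a+\xi_a$, and let $R_\theta$ be the set of copies that have arrived by time $\theta$. Then $\Pr[a\notin R_\theta]=e^{-\lambda_a(\theta)}$, where $\lambda_a(\theta)=y_a\varphi(\theta-w_a)$. By the greedy algorithm,
$$\Lambda_i(w,y):=\mathbb E\min_{X\in\mathcal B_i}\langle w+\xi,X\rangle=\int_{\mathbb R}\big(\mathbf 1[\theta>0]-\mathbb Ef_i(R_\theta)\big)\,d\theta. \tag{4}$$
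Define
$$M_a(\theta)=\mathbb Ef_i(a\mid R_\theta),\qquad I_{ab}(\theta)=\mathbb E\big[f_i(a\mid R_\theta)-f_i(a\mid R_\theta+b)\big].$$
The $I_{ab}$ are averaged versions of the second differences $a_r^j$ used in [BI14].

For any set function $G$, the derivative of $\mathbb EG(R_\theta)$ in $\lambda_b$ is $\mathbb E[G(R_\theta+b)-G(R_\theta)]$. With a dot denoting $d/d\theta$, we therefore have
$$0\le I_{ab}=I_{ba}\le M_b\le e^{-\lambda_b},\qquad-\dot M_a=\sum_b\dot\lambda_bI_{ab}. \tag{5}$$
If $a$ and $b$ are copies of the same element, including the case $a=b$, then $I_{ab}=M_a=M_b$.

Put
$$z_a=\int\dot\lambda_aM_a\,d\theta,\qquad A_{ab}=\int\dot\lambda_a\dot\lambda_bI_{ab}\,d\theta,\qquad B_{ab}=\int\lambda_a\dot\lambda_bI_{ab}\,d\theta.$$
The vector $z$ is the expected greedy vector of the arrival order, so $z\in\mathcal B_i$. Integration by parts in (5) gives
$$\sum_bB_{ab}=z_a. \tag{6}$$

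The function $\Lambda_i$ is concave in $w$. It is also twice continuously differentiable: $\varphi$ is Lipschitz and smooth away from $0$, and the integrands decay exponentially, so dominated convergence applies. Differentiating gives
$$\frac{\partial\Lambda_i}{\partial w_a}=z_a,\qquad y_a\frac{\partial\Lambda_i}{\partial y_a}=-\int\lambda_aM_a,\qquad y_a^2\frac{\partial^2\Lambda_i}{\partial y_a^2}=\int\lambda_a^2M_a.$$
For $b\ne a$ it also gives $\partial z_b/\partial w_a=A_{ab}$ and $y_a\,\partial z_b/\partial y_a=-B_{ab}$. The diagonal terms follow from $\sum_bz_b=1$. Thus the Hessian of $\Lambda_i$ in $w$ is the quadratic form $-\mathcal E_i$, where
$$\mathcal E_i(\delta)=\tfrac12\sum_{a,b}A_{ab}(\delta_a-\delta_b)^2,\qquad\text{and}\qquad\Big\langle y_a\frac{\partial z}{\partial y_a},\delta\Big\rangle=\sum_bB_{ab}(\delta_a-\delta_b).$$

Now take one vector $w^i$ for each $i$, and mark the corresponding quantities with a superscript $i$. On tuples $\delta=(\delta^1,\dots,\delta^k)$ with $\sum_i\delta^i=0$, consider the form $\mathcal E(\delta)=\operatorname{avg}_i\mathcal E_i(\delta^i)$. Let $\mathcal H$ be the Euclidean space with squared norm $\mathcal E$ obtained by factoring out its kernel. Define
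$$p_a=\operatorname{avg}_i\int\lambda^i_aM^i_a\,d\theta,\qquad g_a(\delta)=\operatorname{avg}_i\sum_bB^i_{ab}(\delta^i_a-\delta^i_b).$$
Since $A^i_{ab}=0$ implies $B^i_{ab}=0$, the map $g_a$ is a linear functional on $\mathcal H$. We write $\|g_a\|$ for its norm.

**Proposition 1.** *We have*
$$V(y)=\max\{\operatorname{avg}_i\Lambda_i(w^i,y):\ \operatorname{avg}_iw^i=c\}. \tag{7}$$
*At a maximizer the vectors $z^i$ have a common value $z$, and $\langle c,z\rangle\le V(y)$. The function $V$ is twice continuously differentiable, and at a maximizer*
$$D_aV=-p_a,\qquad y_a^2\frac{\partial^2V}{\partial y_a^2}=\operatorname{avg}_i\int(\lambda_a^i)^2M^i_a\,d\theta+\|g_a\|^2. \tag{8}$$

**Proof.** Let $\mathcal K_i$ be the space of vectors $\delta$ for which $\langle\delta,\cdot\rangle$ is constant on $\mathcal B_i$. Since $z^\circ$ is a relative interior point, there is $\kappa>0$ with
$$\Lambda_i(w,y)\le\langle w,z^\circ\rangle-\kappa\operatorname{dist}(w,\mathcal K_i)+\mathbb E\|\xi\|_\infty .$$
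The objective in (7) is invariant under $\mathcal K=\{\delta:\sum_i\delta^i=0,\ \delta^i\in\mathcal K_i\}$. By the last inequality it tends to $-\infty$ at infinity modulo $\mathcal K$. So the maximum is attained, and there the gradients $z^i$ coincide.

Any feasible solution of (3) has value $\operatorname{avg}_i\mathbb E\langle w^i+\xi,X^i\rangle$, which is at least $\operatorname{avg}_i\Lambda_i(w^i,y)$. At a maximizer the greedy vectors are feasible and give equality. This proves (7), and $\langle c,z\rangle\le V(y)$ follows from $\xi\ge0$.

Next we show that the kernel of $\mathcal E$ is $\mathcal K$. It contains $\mathcal K$ because $\Lambda_i$ is affine along $\mathcal K_i$. Conversely, suppose $\mathcal E_i(\delta)=0$. Swapping adjacent copies $a,b$ after a prefix $S$ changes a greedy vector by $\pm(f_i(a\mid S)-f_i(a\mid S+b))(e_a-e_b)$. If the coefficient is nonzero then $A^i_{ab}>0$, since $\Pr[R_\theta=S]>0$ for large $\theta$. In that case $\delta_a=\delta_b$. Hence $\langle\delta,\cdot\rangle$ is the same on all greedy vectors, and $\delta\in\mathcal K_i$.

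The Hessian in (7) is therefore negative definite modulo the fixed subspace $\mathcal K$. By the implicit function theorem the maximizer, modulo $\mathcal K$, is continuously differentiable in $y$. Differentiating the optimal value gives (8). The movement of the maximizer contributes the term $\max_\delta(2g_a(\delta)-\mathcal E(\delta))=\|g_a\|^2$. ∎

From now on all these quantities refer to a maximizer in (7).

For an interval $T\subseteq[0,\infty)$, define $B^{i,T}_{ab}$ by restricting the integral for $B^i_{ab}$ to $\theta-w^i_a\in T$, and define $g_a^T$ accordingly. Let $\psi=\varphi^2/\varphi'$. Since $\lambda_a/\dot\lambda_a=\varphi/\varphi'$, the Cauchy–Schwarz inequality and (5) give
$$g_a^T(\delta)^2\le E_a^T\cdot\operatorname{avg}_i\sum_bA^i_{ab}(\delta^i_a-\delta^i_b)^2,\qquad E_a^T:=\operatorname{avg}_i\,y_a\!\int_T\psi(t)\big(-\dot M^i_a(w^i_a+t)\big)dt. \tag{9}$$
In particular $\|g_a^T\|^2\le E_a^T$. For $t>0$ we have $0\le-\varphi''\le(\varphi')^2$, and so
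$$\varphi'\ge1/k,\qquad\psi'\le2\varphi+\varphi^2. \tag{10}$$

**Proposition 2.** *There is $L\ge1$, polynomial in $m$ and $k$, such that $|D_aW|\le L$ and $D_a^2W\le L$ on $\mathcal Y$. On $\mathcal Y$ one can estimate $W$ to any inverse polynomial accuracy in polynomial time, with exponentially small failure probability.*

**Proof.** We have $M_a\le e^{-\lambda_a}$, and $\dot\lambda_a\ge y_a/k$ after time $w_a$. Hence
$$p_a\le k/y_a \tag{11}$$
and $\int\lambda_a^2M_a\le2k/y_a$. Integrating (9) by parts and using (10) gives $\|g_a\|^2\le2k/y_a+2k/y_a^2$. The first assertion now follows from (8).

For the second, truncate the delays at a polynomial level $\Xi$. Since $\Pr[\xi_a>t]\le e^{-y_at/k}$, this changes each $\Lambda_i$ negligibly, uniformly in $w$. Then replace the distribution of the delays by the empirical distribution of polynomially many samples. Program (3) becomes a linear program that can be solved in polynomial time. By duality its value is given by (7) with empirical means.

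It remains to compare empirical and true means uniformly in $w$. For $\xi\in[0,\Xi]^\Omega$, the difference
$$\min_{X\in\mathcal B_i}\langle w+\xi,X\rangle-\min_{X\in\mathcal B_i}\langle w,X\rangle$$
lies in $[0,\Xi]$ and is $2$-Lipschitz in $w$ for the maximum norm. It is unchanged when a constant is added to $w$. It is also unchanged when a gap larger than $\Xi$ between consecutive values of $w$ is shrunk to $\Xi$, because both greedy orders stay the same and both list the lower part first. So it suffices to consider $w\in[0,n\Xi]^\Omega$. This cube has a fine net whose size is exponential in a polynomial. Hoeffding's inequality and a union bound complete the proof. ∎

## 5 Main result

**Theorem 2.** *LOCAL SEARCH MEPI runs in time polynomial in $m$, $k$, $\log N$ and the encoding length of $d$. It outputs a vertex $\hat x$ of $Q$ which, with probability at least $9/10$, satisfies*
$$H(\hat x)+\langle d,\hat x\rangle\le\mathrm{OPT}+\ln k+6\ln\ln(3k)+O(1).$$

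**Proof.** Writing $s=\sqrt{ky}$, one computes
$$h'(y)=1+\frac{1+s/2}{(1+s)^2}\in[1,2],\qquad yh''(y)=-\frac{s(3+s)}{4(1+s)^3}.$$
The last expression is at most $-s/8$ for $s\le1$. Hence $D_aW=-p_a+q_ah'(y_a)-\varepsilon$, and
$$D_a^2W\le y_a^2\frac{\partial^2V}{\partial y_a^2}-\frac{q_a\sqrt{ky_a}}8+\varepsilon+D_aW\qquad\text{if }ky_a\le1. \tag{12}$$

Call $y$ *balanced* if $|D_aW|\le\varepsilon/2$ for all $a$. Call a copy *heavy* if $q_a\ge6\varepsilon$. At a balanced point,
$$q_a\ge\varepsilon/4\ \text{ and }\ p_a\le2q_a\ \text{ for all }a,\qquad p_a\ge\tfrac34q_a\ \text{ for heavy }a. \tag{13}$$
We need four claims. The first two use only these first-order conditions.

**Claim 1.** *Let $y$ be balanced and $a\in\Omega$. Then:*

1. *$z_a\le6q_a$;*
2. *$z_a\ge q_a/6$ if $a$ is heavy;*
3. *$M^i_a(w^i_a+t)\le100\,u_ae^{-t/k}$ for all $i$ and all $t\ge1$.*

**Proof.** Fix an element $v$ and index its copies by $j$. For each $i$ they share one function $M^i$. If $f_i(\{v\})=0$ for some $i$, then $z$ vanishes on these copies and all the $M^i$ vanish. In that case no copy is heavy and there is nothing to prove. Otherwise each $M^i$ is positive, nonincreasing, and tends to zero.

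Put
$$P^i(w)=\int_0^\infty\varphi(t)M^i(w+t)\,dt,\qquad S^i(w)=-\frac{dP^i}{dw}=\int_0^\infty\varphi'(t)M^i(w+t)\,dt.$$
Each $S^i$ is strictly decreasing. The number $S_j:=S^i(w^i_j)=z_j/y_j$ does not depend on $i$. Therefore the $k$ differences $w^i_{j+1}-w^i_j$ all have the same sign. Their average is $\ln4$, so
$$0<w^i_{j+1}-w^i_j\le k\ln4. \tag{14}$$
Let $P_j=\operatorname{avg}_iP^i(w^i_j)=p_j/y_j$, which is at most $2u_j$ by (13). Integrating $S^i$ from $w^i_j$ to $w^i_{j+1}$ and averaging gives
$$S_{j+1}\ln4\le P_j-P_{j+1}\le S_j\ln4.$$

The left inequality gives $S_{j+1}\le2u_j/\ln4\le6u_{j+1}$. Since $\varphi'\le\varphi$ on $[1,\infty)$, we also have $S_0\le\varphi(1)+P_0\le6$. This proves part 1.

The copy $j=J$ is not heavy, since (11) gives $p_J\le ku_J/q_J\le\varepsilon^2/q_J$, which would contradict (13). For a heavy copy $j<J$, the right inequality gives $S_j\ge(\frac34-\frac12)u_j/\ln4\ge u_j/6$. This proves part 2.

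For part 3, note that $M^i(w^i_{j'}+1)\le S_{j'}/\varphi(1)\le9u_{j'}$ for every $j'$. Take
$$j'=\min\Big\{J,\ j+\Big\lfloor\frac{t-1}{k\ln4}\Big\rfloor\Big\}.$$
By (14), $w^i_{j'}+1\le w^i_j+t$. If $j'<J$, monotonicity gives $M^i(w^i_j+t)\le36u_je^{-(t-1)/k}$.

If $j'=J$, we use $y_J=q_J/u_J\ge1$. By (5) and (10), $-\dot M^i\ge M^i/k$ after time $w^i_J$. Hence
$$M^i(w^i_j+t)\le9u_J\,e^{-(t-1)/k+(J-j)\ln4}=9u_je^{-(t-1)/k}.$$
Since $36e<100$, part 3 follows. ∎

**Claim 2.** *If $y$ is balanced then $V(y)\le\mathrm{OPT}+16$.*

**Proof.** Let $x^*$ be optimal. Define $z^*$ by placing each $x^*_v$ on the smallest copy of $v$ whose size is at least $x_v^*$. Let $O$ be the set of these $m$ copies. Then $z^*\in\mathcal B_i$ for all $i$, $\langle c,z^*\rangle\le\mathrm{OPT}$, and $u(O)\le4+m4^{-J}\le5$.

Fix $i$, and let $O_\theta=\{a\in O:w^i_a+1\le\theta\}$. By monotonicity and submodularity,
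$$z^*(O_\theta)\le f_i(O_\theta)\le\mathbb Ef_i(R_\theta)+\sum_{a\in O_\theta}M^i_a(\theta).$$
Substituting in (4) gives
$$\Lambda_i(w^i,y)\le\langle w^i,z^*\rangle+1+\sum_{a\in O}\int_1^\infty M^i_a(w^i_a+t)\,dt.$$
The average over $i$ of the last integral is at most $p_a/(y_a\varphi(1))\le3u_a$. Averaging the inequality and using (7) proves the claim. ∎

The next claim is the central step. It says that $V$ has little total curvature in the coordinates of small intensity.

**Claim 3.** *Let $y$ be balanced, let $0<\eta\le1/k$, and put $\ell=1+\ln(1/\eta)$. Let $C$ be a set of heavy copies with $y_a\le\eta$. Then, for an absolute constant $K_1$,*
$$\sum_{a\in C}y_a^2\frac{\partial^2V}{\partial y_a^2}\le K_1k\eta\ell^3 .$$

**Proof.** We use repeatedly that $z(C)\le1$ and that $p_a\le2q_a\le12z_a$ for $a\in C$.

*Step 1: removing long delays.* Let $t_0=K_0k\ell$ for a large constant $K_0$, and let $\varphi_0=\varphi(t_0)$. Since $k\le e^\ell$, we have $1\le\varphi_0=O(\ell)$. For $a\in C$ and any $i$, consider
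$$y_a\int_{t_0}^\infty\varphi\cdot(-\dot M^i_a)\,dt,\qquad y_a\int_{t_0}^\infty\psi\cdot(-\dot M^i_a)\,dt,\qquad y_a\int_{t_0}^\infty\varphi^2M^i_a\,dt,$$
with $M^i_a$ evaluated at $w^i_a+t$. We have $\varphi\le2t$ and $\psi\le4kt^2$. By Claim 1(3) and integration by parts, each of the three quantities is $O(q_akt_0^2e^{-t_0/k})$. We fix $K_0$ so that each is at most $\eta z_a$.

The first term of the second derivative in (8) is then at most $y_a(\varphi_0p_a+\eta z_a)$. These terms sum to $O(\eta\ell)$ over $C$.

Write $\hat g_a=g_a^{[0,t_0]}$. By (9), $\|g_a-\hat g_a\|^2\le\eta z_a$. It therefore remains to prove
$$\sum_{a\in C}\|\hat g_a\|^2=O(k\eta\ell^3). \tag{15}$$
Integration by parts and (10) give
$$E_a^{[0,t_0]}\le(2+\varphi_0)p_a=O(\ell z_a). \tag{16}$$

For $a\in C$, define the row $(\hat B^i_{ab})_b$ by taking $(B^{i,[0,t_0]}_{ab})_b$ and adding the omitted mass $\sum_bB^{i,(t_0,\infty)}_{ab}\le\eta z_a$ to its diagonal entry. By (6) this row sums to $z_a$. For delays up to $t_0$ we have $\lambda_a\le\eta\varphi_0$ and $\lambda_a\le k\varphi_0\dot\lambda_a$. Put $\gamma=2\eta\varphi_0$. Using $I_{ab}\le M_b$, we get
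$$\hat B^i_{ab}\le\gamma z_b\quad\text{for all }b,\qquad\hat B^i_{ab}\le k\varphi_0A^i_{ab}\quad\text{for }b\ne a. \tag{17}$$
The row sums do not depend on $i$, and $\sum_i\delta^i_a=0$. So the terms in $\delta_a^i$ cancel:
$$\hat g_a(\delta)=\operatorname{avg}_i\sum_b\hat B^i_{ab}(\delta^i_a-\delta^i_b)=-\operatorname{avg}_i\sum_b\hat B^i_{ab}\delta^i_b. \tag{18}$$

*Step 2: separating the polymatroids.* For $\sigma>0$ let $C(\sigma)=\{a\in C:z_a>\sigma\}$. Define $G_\sigma:\mathcal H\to\mathbb R^{C(\sigma)}$ by $(G_\sigma\delta)_a=\hat g_a(\delta)/\sqrt{z_a}$. In terms of the Hilbert–Schmidt norm,
$$\sum_{a\in C}\|\hat g_a\|^2=\int_0^\infty\|G_\sigma\|_{HS}^2\,d\sigma. \tag{19}$$
Dividing (9) by $z_a$, summing over $a$ and using (16) shows that the squared operator norm of $G_\sigma$ is $O(\ell)$.

Fix $\sigma$. For each $i$, put $\beta^i_b=\sum_{a\in C(\sigma)}\hat B^i_{ab}$. Let $\mathcal L_i$ be the Euclidean space with squared norm $\|\chi\|_i^2=\sum_b\beta^i_b\chi_b^2$, ignoring coordinates with $\beta^i_b=0$. Define $Y_i:\mathcal L_i\to\mathbb R^{C(\sigma)}$ by $(Y_i\chi)_a=\sum_b\hat B^i_{ab}\chi_b/\sqrt{z_a}$, and let
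$$T_i(\sigma):=\|Y_i\|_{HS}^2=\sum_{a\in C(\sigma)}\sum_b\frac{(\hat B^i_{ab})^2}{z_a\beta^i_b}.$$
We show that
$$\|G_\sigma\|_{HS}^2=O(\ell)\sum_iT_i(\sigma). \tag{20}$$

For each $a\in C(\sigma)$ and $\chi\in\mathbb R^\Omega$, the variance identity gives
$$\sum_b\hat B^i_{ab}\chi_b^2=(Y_i\chi)_a^2+\min_{\mu\in\mathbb R}\sum_b\hat B^i_{ab}(\chi_b-\mu)^2.$$
Take $\mu=\chi_a$, sum over $a$, and use (17). This yields
$$\|\chi\|_i^2\le\|Y_i\chi\|^2+2k\varphi_0\,\mathcal E_i(\chi).$$
At most $2T_i(\sigma)$ squared singular values of $Y_i$ exceed $1/2$. If $\chi$ is orthogonal in $\mathcal L_i$ to the corresponding singular vectors, then $\|Y_i\chi\|^2\le\frac12\|\chi\|_i^2$, and therefore $\|\chi\|_i^2\le4k\varphi_0\mathcal E_i(\chi)$.

Impose these orthogonality conditions on $\delta^i$ for every $i$. The tuples satisfying them represent a subspace $\mathcal H'\subseteq\mathcal H$ of codimension at most $2\sum_iT_i(\sigma)$. For such tuples,
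$$\sum_i\|\delta^i\|_i^2\le4k^2\varphi_0\,\mathcal E(\delta).$$
So $\delta\mapsto(\delta^1,\dots,\delta^k)$ is a well-defined map $\mathcal H'\to\bigoplus_i\mathcal L_i$ of squared operator norm at most $4k^2\varphi_0$.

By (18), the restriction of $G_\sigma$ to $\mathcal H'$ is this map followed by $-\frac1k[Y_1\ \cdots\ Y_k]$. The latter has squared Hilbert–Schmidt norm $k^{-2}\sum_iT_i(\sigma)$. Hence $\mathcal H'$ contributes at most $4\varphi_0\sum_iT_i(\sigma)$ to $\|G_\sigma\|_{HS}^2$. Its orthogonal complement contributes at most its dimension times the squared operator norm of $G_\sigma$. This proves (20).

*Step 3: summing over $\sigma$.* Fix $i$. List $C$ as $a_1,a_2,\dots$ by nonincreasing $z_a$. Put
$$s_l(b)=\sum_{l'\le l}\hat B^i_{a_{l'}b},\qquad s(b)=\sum_{a\in C}\hat B^i_{ab}.$$
If $\sigma<z_{a_l}$ then $\beta^i_b\ge s_l(b)$. Also $\hat B^i_{a_lb}\le\min\{s_l(b),\gamma z_b\}$ by (17). Omitting zero terms, we obtain
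$$\int_0^\infty T_i(\sigma)\,d\sigma\le\sum_b\sum_l\frac{(\hat B^i_{a_lb})^2}{s_l(b)}\le\sum_b\int_0^{s(b)}\min\Big\{1,\frac{\gamma z_b}{t}\Big\}\,dt\le\sum_b\gamma z_b\Big(1+\ln\Big(1+\frac{s(b)}{\gamma z_b}\Big)\Big).$$
We have $\sum_bz_b=1$ and $\sum_bs(b)=z(C)\le1$. By Jensen's inequality the last sum is at most $\gamma(1+\ln(1+1/\gamma))=O(\eta\ell^2)$. Together with (19) and (20), this proves (15). ∎

Call $y$ *good* if it is balanced and, for every $r\ge1$,
$$\tfrac1{48}\,2^{-r/2}\,q(C_r(y))\le2K_12^{-r}(r+\ln k)^3+5n\varepsilon. \tag{21}$$

**Claim 4.** *If $y\in\mathcal Y$ is not good, then with inverse polynomial probability a trial produces a candidate at which $W$ is lower by at least $4\nu$.*

**Proof.** First consider any unbalanced point of $\mathcal Y$, with $|D_aW|>\varepsilon/2$. A step of length $\tau$ against the sign of $D_aW$ stays in $\mathcal Y$. Indeed, $D_aW<-\varepsilon/2$ when $y_a<\varepsilon/4$, and (11) gives $D_aW>\varepsilon/2$ when $y_a>8k^2/\varepsilon^2$. The step lowers $W$ by at least
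$$\tau\varepsilon/2-L\tau^2/2=\varepsilon^2/(8L).$$
This settles the case where $y$ is unbalanced.

Suppose then that $y$ is balanced and that (21) fails for some $r$. The trial chooses this $r$ with probability $1/\bar r$, and we condition on that choice. By the bounds just used, all the points $\zeta+sZ$ lie in $\mathcal Y$. Their intensities are within a factor $2$ of $y$, and their values of $W$ differ from $W(\zeta)$ by at most $Ln\rho=\varepsilon^2/(16L)$.

If $\zeta+sZ$ is unbalanced, some candidate $\zeta+sZ\pm\tau e_a$ therefore improves on $\zeta$ by at least $\varepsilon^2/(16L)\ge4\nu$. We are done if this event has probability at least $\varepsilon/L$. Assume that its probability is smaller.

At a balanced point $\zeta+sZ$, the copies in $C=C_r(y)$ are heavy and have intensities between $2^{-r-2}/k$ and $\eta=2^{1-r}/k$. By (12), at such a point
$$D_a^2W\le y_a^2\frac{\partial^2V}{\partial y_a^2}-\frac{2^{-r/2}q_a}{32}+\frac{3\varepsilon}2\qquad(a\in C).$$
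Here $q_a$ refers to the centre $\zeta$, and the derivative terms to $\zeta+sZ$. The terms involving $V$ are nonnegative by (8). By Claim 3 their sum is at most $2K_12^{-r}(r+\ln k)^3$. At an unbalanced point we use instead $D_a^2W\le2L-2^{-r/2}q_a/32$, which holds because $q_a\le1$ on $C$.

Since $\mathbb E(1-Z_a^2)=2/3$ and (21) fails,
$$\mathbb E\sum_{a\in C}(1-Z_a^2)\,D_a^2W(\zeta+sZ)\le2K_12^{-r}(r+\ln k)^3-\frac{2^{-r/2}q(C)}{48}+\frac72n\varepsilon\le-n\varepsilon.$$
On the other hand, for fixed $s$, integration by parts in each $Z_a$ gives
$$\frac d{ds}\mathbb E\,W(\zeta+sZ)=\frac s2\,\mathbb E\sum_{a\in C}(1-Z_a^2)\,D_a^2W(\zeta+sZ).$$
Integrating over $[0,\rho]$ and recalling the density of $s$, we get
$$\mathbb E\,W(\zeta+\rho Z)\le W(\zeta)-\rho^2n\varepsilon/4.$$
The decrease never exceeds $Ln\rho$. So with probability at least $\rho\varepsilon/(8L)$ it is at least $\rho^2n\varepsilon/8\ge4\nu$. ∎

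We now finish the proof of Theorem 2. By Proposition 2 we may assume that all estimates are accurate. Each move then lowers $W$ by at least $\nu$. The range of $W$ on $\mathcal Y$ has polynomial length, so there are polynomially many moves. A trial succeeds whenever some candidate improves $W$ by $3\nu$, which leaves room for rounding in Claim 4. Thus the algorithm stops in polynomial time, and with probability at least $9/10$ it stops at a good point $y$.

At this point Claim 1(2) gives $\sum_v\bar q_v\le6+6n\varepsilon=O(1)$. Summing $z$ over copies gives a point of $Q$. By (1), the choice of $\hat x$, and Claim 2,
$$H(\hat x)+\langle d,\hat x\rangle\le\langle c,z\rangle+\sum_az_a\ln\frac1{y_a}+O(1)\le\mathrm{OPT}+\ln k+\sum_az_a\ln\frac1{ky_a}+O(1).$$

It remains to bound the last sum. A copy with $q_a<12\varepsilon$ has $z_a\le72\varepsilon$ and $y_a\ge\varepsilon/4$. By (2) all such copies contribute $O(1)$. Every other copy either has $ky_a>1/2$ or lies in some $C_r(y)$. Put $r_0=6\log_2\ln(3k)$. These copies contribute at most
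$$(r_0+1)\ln2+\sum_{r_0<r\le\bar r}(r-r_0)\,z(C_r(y)).$$
For $r_0<r\le\bar r$, Claim 1(1) and (21) give
$$z(C_r(y))=O\big(2^{-r/2}(r+\ln k)^3+n\sqrt\varepsilon\big)=O\big(2^{-(r-r_0)/2}(1+r-r_0)^3+n\sqrt\varepsilon\big).$$
By (2) the sum over $r$ is $O(1)$. Since $r_0\ln2=6\ln\ln(3k)$, the theorem follows. ∎

## 6 Applications: Group Parity, Spanning Trees, Couplings

The algorithm returns a vertex of $Q$, so for two polymatroids it solves the integer problem.

**Corollary 1.** *If two integer polymatroids have a common base, then an integral common base whose entropy is within an absolute constant of the minimum can be found in randomized polynomial time.*

In Example 2 with two groups, this gives a deterministic assignment in which every set receives equally many items from both groups. In Example 3 with two networks, it gives a pair of spanning trees. In both cases the error depends neither on the size of the instance nor on a covering coefficient.

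The instances in the proof of Theorem 1 belong to both Examples 1 and 2: take the blocks of the $i$th partition as the outcomes of the $i$th marginal, or as the items of the $i$th group. So both problems have approximation threshold $\ln k\pm O(\ln\ln k)$. In particular, forbidding tuples changes the complexity of minimum entropy coupling. Without forbidden tuples, any fixed positive error is achievable for any number of marginals [Wan26].

## 7 Application to Cooperative Games

A cost game on the players $U$ is a monotone function $F$ with $F(\emptyset)=0$. It is *concave* if $F$ is submodular. Its *core* consists of the nonnegative allocations of $F(U)$ that charge no coalition $S$ more than $F(S)$. Following [BI12, BI14], the *worst-case fairness* of the game with respect to a baseline distribution $\pi$ is the maximum of
$$D(x\|\pi)=\sum_vx_v\ln(x_v/\pi_v)$$
over normalized core allocations $x$.

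Suppose that a coalition may buy from any one of $k$ providers, each with an integer submodular cost function. Then $F=\min_if_i$, which in general is not concave.

**Corollary 2.** *Let $F=\min_if_i$ for integer polymatroids $f_1,\dots,f_k$ given by value oracles. Suppose that $F(U)>0$ and that the core is nonempty. For every positive rational baseline $\pi$, one can find in randomized polynomial time a core allocation whose divergence from $\pi$ is within $\ln k+6\ln\ln(3k)+O(1)$ of the worst-case fairness. For large fixed $k$, error $\ln k-2\ln\ln k-K$ is NP-hard even for the uniform baseline.*

**Proof.** Let $N=F(U)$. The truncations $\min\{f_i,N\}$ are polymatroids, and the core is the intersection of their base polytopes. With $d_v=\ln\pi_v$ we have $D(x\|\pi)=-H(x)-\langle d,x\rangle$. Apply Theorem 2 after rounding $d$. For uniform $\pi$ we have $D(x\|\pi)=\ln m-H(x)$, so Theorem 1 gives the hardness. ∎

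The error does not depend on $\pi$. In [BI12], passing from entropy to a nonuniform baseline costs an additional $\ln(\max_v\pi_v/\min_v\pi_v)$.

## 8 Conclusions

The additive approximability of minimum entropy over common bases is governed by the number of polymatroids alone. Theorems 1 and 2 leave open the coefficient of $\ln\ln k$. We have not optimized the constant term or the running time, and both are large. It would be interesting to find the best constant for two polymatroids, and a combinatorial algorithm for that case.

Our analysis uses the fact that consecutive copies differ in cost by the same amount, which is special to Shannon entropy. We do not know whether a similar curvature bound holds for Rényi entropies of order below one. Order zero would extend Wolsey's theorem to common bases of smallest support.

## Appendix: Proof of Theorem 1

We use two known results.

*Label Cover* [ALM+98, Raz98]. An instance consists of a bipartite graph with edge set $E$, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of its left end to the label of its right end. For every $0<\delta\le1/2$ there is an alphabet of size $\delta^{-O(1)}$ for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a $\delta$ fraction of the edges.

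*The Kashin–Garnaev–Gluskin theorem* [Kas77, GG84], in its version for sign matrices (see [MPT07]). For all $R\ge1$ and $|\Sigma|\ge2$ there is $\Phi\in\{\pm1\}^{R\times\Sigma}$ such that every $\chi\in\ker\Phi$ satisfies
$$\|\chi\|_2\le O\big(\sqrt{\ln|\Sigma|/R}\big)\,\|\chi\|_1.$$

Take $\delta=k^{-3}$ and $R=\lfloor(k-1)/4\rfloor$. Then $\|\chi\|_2\le\kappa\|\chi\|_1$ on $\ker\Phi$, where $\kappa^2=K_2\ln k/k$ for a constant $K_2\ge1$. Since $k$ is fixed, $\Phi$ has constant size.

**The construction.** Let $U=E\times\Sigma$. We define partitions of $U$, each into $|E|$ blocks, and require every block to have mass $1/|E|$. The first partition has the blocks $\{e\}\times\Sigma$. It forces $x_{(e,\alpha)}=\mu_e(\alpha)/|E|$ for distributions $\mu_e$ on $\Sigma$, so that
$$H(x)=\ln|E|+\frac1{|E|}\sum_eH(\mu_e).$$
Define the *view* of $e$ at its left end to be $\mu_e$, and at its right end to be the image of $\mu_e$ under $\pi_e$.

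List the edges at each vertex in any order. The pairs of consecutive edges split into four families, according to the side of the vertex and the parity of the position. Within a family the pairs are disjoint.

For each family and each row $l$ of $\Phi$ we form one partition. Give $(e,\alpha)$ the sign $\Phi_{l,\alpha}$ for a left family, and the sign $\Phi_{l,\pi_e(\alpha)}$ for a right family. A pair $(e,e')$ in the family produces two blocks. One contains the positive elements of $e$ and the negative elements of $e'$, and the other contains the remaining elements of $e$ and $e'$. An edge in no pair of the family keeps the block $\{e\}\times\Sigma$.

This gives $4R+1\le k$ partitions, and we repeat one of them to reach $k$. Given the first partition, the others say exactly that all views at a vertex have the same image under $\Phi$.

**Completeness.** A satisfying labeling gives a solution in which every $\mu_e$ is a point mass. Its entropy is $\ln|E|$. In particular, if the linear system is infeasible, which can be tested, the Label Cover instance is not satisfiable. So we may assume that it is feasible.

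**Soundness.** Suppose that no labeling satisfies more than a $\delta$ fraction of the edges, and let $x$ be any solution. Put $\theta=\kappa^2\ln k$. At each vertex $w$ fix one view $\mu_w$, and let
$$L_w=\{\alpha:\mu_w(\alpha)\ge\theta/2\}.$$
Then $|L_w|\le2/\theta$. Every view $\mu$ at $w$ satisfies $\|\mu-\mu_w\|_2\le2\kappa$. If $\mu(\alpha)\ge\theta$ and $\alpha\notin L_w$, then $\mu(\alpha)\le2(\mu(\alpha)-\mu_w(\alpha))$. Hence
$$\sum_{\alpha\notin L_w:\ \mu(\alpha)\ge\theta}\mu(\alpha)\le\frac4\theta\|\mu-\mu_w\|_2^2\le\frac{16}{\ln k}.$$

Call $e=(w,w')$ *concentrated* if the labels with $\mu_e(\alpha)\ge\theta$ have total mass greater than $32/\ln k$. The image of each such label has mass at least $\theta$ in the right view. Applying the last inequality at both ends shows that some $\alpha\in L_w$ has $\pi_e(\alpha)\in L_{w'}$.

Label each vertex uniformly at random from its list, or arbitrarily if the list is empty. Each concentrated edge is satisfied with probability at least $\theta^2/4$. So the fraction of concentrated edges is at most $4\delta/\theta^2=O(1/k)$.

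Every other edge has $H(\mu_e)\ge(1-32/\ln k)\ln(1/\theta)$. Since $\ln(1/\theta)=\ln k-2\ln\ln k-O(1)$, we conclude that
$$H(x)\ge\ln|E|+\ln k-2\ln\ln k-O(1).$$
Comparing with the completeness case proves the theorem. ∎

## References

[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.

[BCK25] T. Bajpai, C. Chekuri, P. Kulkarni. Covering a few submodular constraints and applications. *APPROX/RANDOM*, 2025.

[BI12] C. Bonchiş, G. Istrate. A parametric worst-case approach to fairness in TU-cooperative games. arXiv:1208.0283, 2012.

[BI14] C. Bonchiş, G. Istrate. Minimum entropy submodular optimization (and fairness in cooperative games). arXiv:1402.4343, 2014.

[CCPV11] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40, 2011.

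[CFJ08] J. Cardinal, S. Fiorini, G. Joret. Tight results on minimum entropy set cover. *Algorithmica* 51, 2008.

[CGV19] F. Cicalese, L. Gargano, U. Vaccaro. Minimum-entropy couplings and their applications. *IEEE Trans. Inform. Theory* 65, 2019.

[CKQ+23] S. Compton, D. Katz, B. Qi, K. Greenewald, M. Kocaoglu. Minimum-entropy coupling approximation guarantees beyond the majorization barrier. *AISTATS*, 2023.

[Com25] S. Compton. Efficient ε-approximate minimum-entropy couplings. arXiv:2509.19598, 2025.

[CRS+26] C. Chekuri, L. Rohwedder, N. Singer, J. Vondrák, R. Zenklusen. Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696, 2026.

[Edm70] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

[Fuj05] S. Fujishige. *Submodular Functions and Optimization*, 2nd edition. Elsevier, 2005.

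[FW14] Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.* 43, 2014.

[GG84] A. Garnaev, E. Gluskin. The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR* 277, 1984.

[GHJY15] R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015.

[GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[HK05] E. Halperin, R. Karp. The minimum-entropy set cover problem. *Theoret. Comput. Sci.* 348, 2005.

[Kas77] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.

[Li21] C. T. Li. Efficient approximate minimum entropy coupling of multiple probability distributions. *IEEE Trans. Inform. Theory* 67, 2021.

[MPT07] S. Mendelson, A. Pajor, N. Tomczak-Jaegermann. Reconstruction and subgaussian operators in asymptotic geometric analysis. *Geom. Funct. Anal.* 17, 2007.

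[Raz98] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.

[Wan26] H. Wang. The approximation complexity of minimum-entropy and concave-cost couplings. arXiv:2612.12535, 2026.

[Wol82] L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2, 1982.
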